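# The Regret Price of Mini-batching over Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen, Zhou, Ji and Liang (2022) recommend large mini-batches for online SGD over φ-mixing data, and support this with a regret bound. We determine how far that bound can be improved by any algorithm. Let $\Lambda(x)=1+\sum_{k\le x}\phi(k)/\sqrt k$. For convex Lipschitz losses and every mixing profile, the dimension-free minimax regret with $N$ samples and $S\gtrsim\log\log N$ model updates is $\Theta(\sqrt N\,\Lambda(N/S))$. The lower bound holds on a strictly stationary stream, against learners that choose their update times adaptively. In dimension $d$, the minimax regret is $\sqrt N\,\Lambda(N\min\{d,S\}/S^2)$ up to a logarithmic factor. A dichotomy follows. If $\sum_k\phi(k)/\sqrt k$ converges, then $O(\log\log N)$ updates suffice for $O(\sqrt N)$ regret. If it diverges, however slowly, then $\widetilde\Theta(\min\{N,\sqrt{dN}\})$ updates are necessary and sufficient, and every unbounded sequence of batch sizes loses the $\sqrt N$ rate.

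## 1 Introduction

An online learner that uses mini-batches holds its model fixed while a batch arrives. On independent data this costs little. Mini-batch SGD retains regret $O(\sqrt N)$ on smooth problems with batches as large as $\sqrt N$ (Dekel et al., 2012). Against an adaptive adversary, batches of size $B$ raise the regret to $\Theta(\sqrt{NB})$ (Chen et al., 2020).

Mixing data lie between these cases. Ma et al. (2022) compared sampling schemes for SGD over φ-mixing streams, and obtained their best sample complexity bounds with batch sizes that grow polynomially in $N$. One of their contributions is a regret bound for mini-batch SGD whose leading term is $\widetilde O(\sqrt{N(1+\Phi(B))})$, where $\Phi(B)=\sum_{k\le B}\phi(k)$. This bound suggests that batching becomes costly once the mixing coefficients stop being summable. It has no accompanying lower bound, so the cost could come from the analysis, from SGD, from the equal batch sizes, or from the problem itself.

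- **Q:** *On dependent data, how much regret must a learner pay for changing its model rarely?*

### 1.1 Our Contributions

The answer is governed by the function
$$\Lambda(x):=1+\sum_{1\le k\le x}\frac{\phi(k)}{\sqrt k},\qquad x\ge0 .$$

We first show that the factor $\sqrt{1+\Phi(B)}$ in the regret of mini-batch SGD can be replaced by $\Lambda(B)$ (Theorem 3.1). For $\phi(k)=k^{-\theta}$, this moves the critical exponent from $\theta=1$ to $\theta=1/2$.

Our main results show that the improvement ends there. No schedule of $N/B$ updates does better, whatever the update rule, even for linear losses in one dimension (Theorem 4.1). Choosing the update times adaptively does not help when the dimension is at least the number of updates. In lower dimension it does help, and we determine the gain up to a logarithmic factor (Theorem 5.1). The matching upper bounds need no smoothness. Table 1 lists the consequences.

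**Table 1.** Regret over $N$ samples. The minimax column assumes $N/B\gtrsim\log\log N$. The last two columns count the updates required for regret $O(\sqrt N)$.

| $\phi(k)$ | Ma et al., leading term | Minimax, $N/B$ scheduled updates | Scheduled updates | Adaptive updates |
|---|---|---|---|---|
| $e^{-k^\theta}$, or $k^{-\theta}$ with $\theta\ge1$ | $\widetilde O(\sqrt N)$ | $\Theta(\sqrt N)$ | $O(\log\log N)$ | $O(\log\log N)$ |
| $k^{-\theta}$, $\frac12<\theta<1$ | $\widetilde O(\sqrt N B^{(1-\theta)/2})$ | $\Theta(\sqrt N)$ | $O(\log\log N)$ | $O(\log\log N)$ |
| $k^{-1/2}$ | $\widetilde O(\sqrt N B^{1/4})$ | $\Theta(\sqrt N\log 2B)$ | $\Theta(N)$ | $\widetilde\Theta(\min\{N,\sqrt{dN}\})$ |
| $k^{-\theta}$, $0<\theta<\frac12$ | $\widetilde O(\sqrt N B^{(1-\theta)/2})$ | $\Theta(\sqrt N B^{1/2-\theta})$ | $\Theta(N)$ | $\widetilde\Theta(\min\{N,\sqrt{dN}\})$ |

### 1.2 Related Work

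**Stochastic optimization over dependent data.** Duchi et al. (2012), Agarwal and Duchi (2013) and Abélès et al. (2025) derive risk bounds under mixing from regret bounds. Fort et al. (2026) analyze mirror descent under polynomial forgetting. An et al. (2026) carry the comparison of subsampling and mini-batching to non-convex problems. Lower bounds in terms of a mixing time appear in Nagaraj et al. (2020) and Sarkar et al. (2026). We know of no earlier lower bound relating regret, updates and the decay of the mixing coefficients.

**Online learning with few updates.** For independent losses, Cesa-Bianchi et al. (2013) use $O(\log\log N)$ stages in finite-action problems, and Sherman and Koren (2021) use $O(\log N)$ updates in convex problems. For arbitrary oblivious losses and $S$ updates, Sherman and Koren prove the lower bound $\Omega(N/S)$. Agarwal et al. (2023) prove the upper bound $O(\sqrt N+\sqrt d\,N\log N/S)$. Our low-dimensional learner uses their regularized Gibbs measures, together with the lazy coupling of Kalai and Vempala (2005) and Geulen et al. (2010). None of these bounds depends on a mixing rate.

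**Sums of dependent variables.** The condition $\Lambda(\infty)<\infty$ is the form that the central limit criterion of Maxwell and Woodroofe (2000) takes for these coefficients. The associated dyadic inequalities are due to Peligrad and Utev (2005) and Peligrad et al. (2007). Theorem 3.1 combines their method with the mini-batch analysis of Dekel et al. (2012).

## 2 Formulation and Assumptions

We consider the problem
$$\min_{w\in\mathcal W}f(w):=\mathbb E_{\xi\sim\mu}[F(w;\xi)],\tag{P}$$
with a minimizer $w^*$ and optimal value $f^*$. Samples take values in a standard Borel space.

**Assumption 2.1.** The set $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter at most $1$. Every $F(\cdot;\xi)$ is convex and $1$-Lipschitz on $\mathcal W$.

For Lipschitz constant $G$ and diameter $R$, the minimax regrets below are multiplied by $GR$. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, with $\mathcal F_0$ trivial.

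**Definition 2.2 (φ-mixing stream).** Let $\phi:\mathbb N\to[0,2]$ be non-increasing. A stream is φ-mixing with stationary distribution $\mu$ if, almost surely,
$$2\,d_{\rm TV}\big(\mathbb P(\xi_{t+k}\in\cdot\mid\mathcal F_t),\mu\big)\le\phi(k)\qquad(t\ge0,\ k\ge1).$$

This is the coefficient of Agarwal and Duchi (2013) and Ma et al. (2022). It concerns a single future sample. We do not claim our lower bounds for the more restrictive classical condition on the entire future.

**Learners.** A learner knows $\mathcal W,F,N$ and $\phi$. It chooses $w_t\in\mathcal W$ from $\xi_1,\dots,\xi_{t-1}$ and private randomness that is independent of the stream. Its regret is
$$\mathfrak R_N:=\sum_{t=1}^N\big[F(w_t;\xi_t)-F(w^*;\xi_t)\big].$$
An *update* is a time $t<N$ with $w_{t+1}\ne w_t$. Computation between updates is unrestricted. We distinguish two ways to spend a budget of $S$ updates.

- **Scheduled updates.** All updates lie in a deterministic set of at most $S$ times. This covers mini-batches of any prescribed sizes, as well as periodic subsampling.
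- **Adaptive updates.** The expected number of updates is at most $S$ on every φ-mixing stream.

Let $V^{\rm sch}(N,S,d)$ and $V^{\rm ad}(N,S,d)$ be the corresponding values of
$$\sup_{\mathcal W,F}\ \inf_{\text{learner}}\ \sup_{\mu,\ \text{stream}}\mathbb E\,\mathfrak R_N .$$
Clearly $V^{\rm ad}\le V^{\rm sch}$. Throughout, $N\ge16$ and $1\le S\le N$. The letters $c,C,C_0$ denote positive absolute constants, which in particular do not depend on $\phi$.

## 3 Regret of Online SGD with Mini-batch Sampling

Let $N=nB$, and let $\Pi$ be the projection onto $\mathcal W$. Mini-batch SGD plays $v_b$ throughout batch $b$ and then sets
$$v_{b+1}=\Pi\Big(v_b-\frac\eta B\sum_{i=1}^B\nabla F(v_b;\xi_{(b-1)B+i})\Big).$$
Ma et al. average the losses within a batch, so their regret is $\mathfrak R_N/B$. In our normalization, their Theorem C.3 gives $\widetilde O(\sqrt{N(1+\Phi(B))})$ plus a term proportional to the smoothness constant of $f$.

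**Theorem 3.1.** *Let Assumption 2.1 hold and let the stream be φ-mixing. Suppose that $f$ is $L$-smooth, and that the sample gradients have norm at most $1$ and $\mu$-mean $\nabla f$. Set $1/\eta=2L+\Lambda(B)\sqrt{(n+\log(1/\delta))/B}$. Then, with probability at least $1-\delta$,*
$$\mathfrak R_N\le (L+1)B+C\,\Lambda(B)\sqrt{N+B\log(1/\delta)} .$$

Since $\sum_{j\le k}\phi(j)/\sqrt j\le4\sqrt k$, we have $(\Lambda(B)-1)^2\le8\Phi(B)$. The new factor is therefore never of larger order than the old one. It is polynomially smaller for $\phi(k)=k^{-\theta}$ with $0<\theta<1$.

## 4 Regret of Online Learning with Scheduled Updates

One might hope to reduce $\Lambda(B)$ by using unequal batches, momentum, or exact minimization over all past data. The next theorem rules this out.

**Theorem 4.1.** *For every $\phi$ and every $d\ge1$,*
$$V^{\rm sch}(N,S,d)\ge c\sqrt N\,\Lambda(N/S).$$
*This holds already for linear losses on an interval. If $S\ge C_0\log\log N$, then also*
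$$V^{\rm sch}(N,S,d)\le C\sqrt N\,\Lambda(N/S).$$

The lower bound also limits high-probability guarantees. Since $|\mathfrak R_N|\le N$, a bound that holds with probability $1-1/N$ holds in expectation after adding $1$.

**Corollary 4.2.** *Let $B=N/S$ and $S\ge C_0\log\log N$. Up to constants depending on $\theta$, the minimax regret with scheduled updates is as follows.*

- *If $\phi(k)=e^{-k^\theta}$, or $\phi(k)=k^{-\theta}$ with $\theta>1/2$, it is $\sqrt N$.*
- *If $\phi(k)=k^{-1/2}$, it is $\sqrt N\log 2B$.*
- *If $\phi(k)=k^{-\theta}$ with $0<\theta<1/2$, it is $\sqrt N\,B^{1/2-\theta}$.*

For slow algebraic mixing, Corollary 5.3 of Ma et al. takes $B\asymp N^{1/(1+\theta)}$. When $\theta<1/2$, every algorithm with this batch size has worst-case regret $\Omega(N^{(2-\theta)/(2+2\theta)})$. This is polynomially larger than the $O(\sqrt N)$ regret of unbatched SGD.

The stream in Theorem 4.1 has every marginal equal to $\mu$. It is aligned with the schedule, however, so its law is not shift-invariant. The next section uses a strictly stationary stream.

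## 5 Regret of Online Learning with Adaptive Updates

Dependence can help a learner that chooses when to update. It makes the next few losses partly predictable, so a well-timed update earns negative regret. A lower bound has to show that these gains cannot pay for the difficulty of identifying $w^*$.

**Theorem 5.1.** *Let $\bar d=\min\{d,S\}$. For every $\phi$,*
$$V^{\rm ad}(N,S,d)\ge c\sqrt N\,\Lambda\Big(\frac{N\bar d}{S^2\log(eS/\bar d)}\Big).$$
*This holds already for strictly stationary streams on a finite sample space, with a $2$-smooth objective $f$. If $S\ge C_0\log\log N$, then also*
$$V^{\rm ad}(N,S,d)\le C\sqrt N\,\Lambda\Big(\frac{N\min\{d\log N,\,S\}}{S^2}\Big).$$

For $d\ge S$, both bounds have order $\sqrt N\Lambda(N/S)$. In every dimension they differ by a factor of at most $O(\log N)$, by inequality (2) in the appendix.

**Corollary 5.2 (Dichotomy).** *Fix $\phi$, and put $d'=\min\{d,N\}$.*

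- *If $\sum_k\phi(k)/\sqrt k<\infty$, then $O(\log\log N)$ scheduled updates give expected regret $O(\sqrt N)$ in every dimension.*
- *If $\sum_k\phi(k)/\sqrt k=\infty$, then for every $A$ there is a constant $c_{A,\phi}>0$ with the following property. Worst-case expected regret at most $A\sqrt N$ requires*
$$S\ge c_{A,\phi}\,N\quad\text{(scheduled)},\qquad S\ge c_{A,\phi}\sqrt{\frac{d'N}{\log(eN/d')}}\quad\text{(adaptive)}.$$
*Conversely, $N$ scheduled updates or $O(\min\{N,\sqrt{dN\log N}\})$ adaptive updates give expected regret $O(\sqrt N)$.*

*Proof.* The sufficiency statements follow by substitution into the upper bounds. If $\Lambda$ is unbounded, regret at most $A\sqrt N$ forces the argument of $\Lambda$ in each lower bound to be at most a constant depending on $A$ and $\phi$. Solve for $S$, treating $d\ge S$ and $d<S$ separately. ∎

Three ideas carry the proofs of Theorems 4.1 and 5.1.

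- **Majorities over random windows.** Each sample reports the sign of a sum of hidden Gaussians over a window of random length. The tail of that length is $\phi/2$, which gives the required mixing. A window of length $k$ amplifies an undetectable drift by $\sqrt k$, and averaging over $k$ produces $\Lambda$.
- **A cap on the value of prediction.** We flatten the loss just beyond the typical gain of a fixed model. This barely changes $f$, but it limits the gain from an update. The cap decreases with the dimension, which is how $d$ enters the lower bound.
- **A recursion for the cost of delay.** The cost of using a model that is $k$ steps old controls how far the model moves in $k$ steps. Through mixing, that distance controls the cost of delay $2k$. Solving this recursion gives $\Lambda$ again, without smoothness.

## 6 Conclusion

The regret price of batch size $B$ on φ-mixing data is the factor $\Lambda(B)$. It stays bounded exactly when the Maxwell–Woodroofe series converges. At that boundary, the number of updates needed for $\sqrt N$ regret jumps from at most doubly logarithmic to polynomial.

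Three questions remain open here. Theorem 5.1 has a logarithmic gap for $d<S$. Our learners use $\phi$ to set their step sizes. Finally, we have not determined the value of scheduled updates when $d<S$ and the stream is required to be strictly stationary.

---

# Appendix

**Notation.** Recall that $\Phi(k)=\sum_{i\le k}\phi(i)$. We use the following elementary bounds:
$$\Phi(k)\le\sqrt k\,\Lambda(k),\qquad \sum_{j\ge0:\,2^j\le k}2^{-j/2}\Phi(2^j)\le(2+\sqrt2)(\Lambda(k)-1),\tag{1}$$
$$\Lambda(ax)\le5\sqrt a\,\Lambda(x)\qquad(a\ge1,\ x\ge0).\tag{2}$$
The first bound in (1) is immediate, and the second follows by exchanging the sums. For $x<1$, (2) follows from $\Lambda(ax)\le1+4\sqrt a$. For $x\ge1$, combine $\Lambda(ax)-\Lambda(x)\le2\sqrt{ax}\,\phi(\lfloor x\rfloor)$ with $\Lambda(x)\ge\sqrt{x/2}\,\phi(\lfloor x\rfloor)$.

## A Proof of the Lower Bounds in Theorems 4.1 and 5.1

We work on $\mathcal W=[-d^{-1/2},d^{-1/2}]^d$, which has diameter $2$. Passing to $F(2w;\xi)/2$ on $\mathcal W/2$ restores Assumption 2.1, halves the regret and doubles the smoothness constant. An instance in a lower dimension embeds in any higher dimension.

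### A.1 Key Lemmas

Fix an integer $0\le\ell\le N/S$ and a vector $u\in\{\pm1\}^d$. Put $\bar u=u/\sqrt d$ and $\gamma=1/(6\sqrt N)$. For $t\in\mathbb Z$, take mutually independent variables $Z_t\sim\mathcal N(\gamma u,I_d)$ and $K_t\in\{0,\dots,\ell\}$, where
$$\mathbb P(K_t\ge k)=\phi(k)/2\qquad(1\le k\le\ell).$$
With the sign taken coordinatewise, the **window process** is
$$\xi_t=(K_t,x_t),\qquad x_t=d^{-1/2}\operatorname{sign}(Z_{t-K_t}+\dots+Z_t).$$
It is strictly stationary. Let $\mu$ be its marginal law.

**Lemma A.1.** *The window process is φ-mixing. Given $K_t=k$, the coordinates of $x_t$ are independent and $\mathbb E[x_t\mid K_t=k]=m_k\bar u$, where*
$$\tfrac12\gamma\sqrt{k+1}\le m_k\le\gamma\sqrt{k+1},\qquad \bar m:=\mathbb E\,m_{K_t}\ge\frac{\Lambda(\ell)}{60\sqrt N}.$$

*Proof.* Let $\mathcal G_t=\sigma(Z_s,K_s:s\le t)\supset\mathcal F_t$. In the definition of $\xi_{t+k}$, replace all $Z_s$ with $s\le t$ by fresh copies. The resulting sample has law $\mu$ and is independent of $\mathcal G_t$. It equals $\xi_{t+k}$ unless $K_{t+k}\ge k$, an event whose probability given $\mathcal G_t$ is at most $\phi(k)/2$. This proves the mixing bound given $\mathcal G_t$, and hence given $\mathcal F_t$.

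Next, $m_k=\mathbb P(|\mathcal N(0,1)|\le\gamma\sqrt{k+1})$ and $\gamma\sqrt{k+1}\le1/4$, which gives the bounds on $m_k$. Finally,
$$\mathbb E\sqrt{K_t+1}=1+\sum_{k=1}^{\ell}(\sqrt{k+1}-\sqrt k)\frac{\phi(k)}2\ge\frac{\Lambda(\ell)}5,$$
because $\sqrt{k+1}-\sqrt k\ge(\sqrt2-1)/\sqrt k$. ∎

From now on, $u$ is uniform on $\{\pm1\}^d$. A lower bound on the regret averaged over $u$ also holds for some fixed $u$. The next lemma is the standard Assouad argument.

**Lemma A.2.** *Let $w\in\mathcal W$ be a function of at most $3N$ vectors that are i.i.d. $\mathcal N(\gamma u,I_d)$ given $u$, and of randomness independent of these vectors and of $u$. Then $\mathbb E\langle w,\bar u\rangle\le1/4$.*

*Proof.* Fix all coordinates of $u$ except $u_i$. The two possible laws of the input have total variation distance at most $\mathbb P(|\mathcal N(0,1)|\le\gamma\sqrt{3N})\le1/4$. The $i$-th coordinate of $\sqrt d\,w$ lies in $[-1,1]$, so its product with $u_i$ has mean at most $1/4$. Average over $i$. ∎

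### A.2 Proof for Scheduled Updates

Take $d=1$, $F(w;(k,x))=-xw$ and $\ell=\lfloor N/S\rfloor$. The schedule divides time into at most $S+1$ intervals, on each of which the model is constant. On each interval use a separate copy of the window process. The copies share $u$ and are independent given $u$.

For fixed $u$, every sample has law $\mu$. The stream is φ-mixing, because the proof of Lemma A.1 is unaffected by conditioning on the other copies. The first $N$ samples involve at most $N+(S+1)\ell\le3N$ Gaussians.

Here $f(w)=-\bar m uw$ and $w^*=u$. The model $w_t$ was chosen before any sample of the current copy was seen, so it is independent of $x_t$ given $u$. Lemmas A.1 and A.2 yield
$$\mathbb E\,\mathfrak R_N=\bar m\sum_{t=1}^N\big(1-\mathbb E[uw_t]\big)\ge\tfrac34N\bar m\ge\tfrac1{80}\sqrt N\,\Lambda(N/S).\qquad∎$$

### A.3 Proof for Adaptive Updates

Replacing $d$ by $\bar d$, we may assume $d\le S$. Use a single window process with
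$$\nu=\frac dS,\qquad\lambda=\log\frac e\nu,\qquad\kappa=10^{-7},\qquad \ell=\Big\lfloor\frac{\kappa Nd}{S^2\lambda}\Big\rfloor .$$

**Step 1: the loss.** For $k\le\ell$ we have $dm_k^2\le d(\ell+1)/(36N)\le1/18$. Define
$$y_k=\sqrt{\frac1d\log\frac{121}{dm_k^2}}\ \ge\ \frac1{\sqrt d},\qquad c_k=m_k+y_k .$$
Let $F(w;(k,x))=\psi_{c_k}(\langle x,w\rangle)$, where, for $a>0$,
$$\psi_a(z)=\begin{cases}-z,&z\le a,\\ -z+(z-a)^2/(4a),&a\le z\le3a,\\ -2a,&z\ge3a.\end{cases}$$
The loss does not depend on $u$. The function $\psi_a$ is convex, $1$-Lipschitz and $1/(2a)$-smooth, and it satisfies
$$\max\{-z,-2a\}\le\psi_a(z)\le-z+(z-a)_+ .\tag{3}$$
Since $\|x\|=1$, the loss is $1$-Lipschitz. Given $u$ and $K_t=k$, the mean of $x_tx_t^\top$ has operator norm at most $1/d+m_k^2\le c_k$. Hence $f$ is $1$-smooth.

**Step 2: the cap barely affects a fixed model.** Fix $w\in\mathcal W$, and condition on $u$ and $K_t=k$. Then $\langle x_t,w\rangle$ is a sum of $d$ independent terms in $[-1/d,1/d]$, and its mean has absolute value at most $m_k$. For either sign, Hoeffding's inequality gives
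$$\mathbb E\big(\pm\langle x_t,w\rangle-c_k\big)_+\le\int_{y_k}^\infty e^{-dz^2/2}\,\mathrm dz\le\sqrt{\frac\pi{2d}}\,e^{-dy_k^2/2}\le\frac{m_k}8 .\tag{4}$$
By (3) and (4),
$$f^*\le f(\bar u)\le-\tfrac78\bar m.\tag{5}$$

**Step 3: the cap limits the gain from updates.** Set $w_s=w_1$ for $s\le0$. On the event $K_t=k$, put $z=\langle x_t,w_{t-k}\rangle$. Then
$$F(w_t;\xi_t)\ge\min\{-z,c_k\}-3c_k\mathbf 1\{w_t\ne w_{t-k}\}.$$
Indeed, by (3) the loss is at least $-z$ when $w_t=w_{t-k}$, and it is always at least $-2c_k$.

The model $w_{t-k}$ uses only samples before time $t-k$. Given $u$, it is therefore independent of $(K_t,Z_{t-k},\dots,Z_t)$. Also, $K_t$ is independent of $(u,w_1,\dots,w_t)$. Write $\min\{-z,c_k\}=-z-(-z-c_k)_+$. We apply Lemma A.2 to the first term, noting that at most $N+\ell\le3N$ Gaussian vectors are involved, and (4) to the second. This gives
$$\mathbb E[F(w_t;\xi_t)\mid K_t=k]\ge-\tfrac14m_k-\tfrac18m_k-3c_k\,\mathbb P(w_t\ne w_{t-k}).$$
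Each update lies between $t-k$ and $t$ for at most $k$ values of $t$. Thus $\sum_t\mathbb P(w_t\ne w_{t-k})\le kS$. Summing over $t$ and using (5),
$$\mathbb E\,\mathfrak R_N\ge\tfrac12N\bar m-3S\,\mathbb E[K_1c_{K_1}].\tag{6}$$

**Step 4: comparing the two terms.** Let $1\le k\le\ell$ and $\tau=kd/N\le\kappa\nu^2/\lambda$. Then $Sk/N=\tau/\nu\le\kappa\le1/24$. Lemma A.1 gives $dm_k^2\ge\tau/144$, so
$$\Big(\frac{Sk\,y_k}{Nm_k}\Big)^2\le\frac{144\,\tau}{\nu^2}\log\frac{132^2}{\tau}\le\frac{144\,\kappa}{\lambda}\log\frac{132^2\lambda}{\kappa\nu^2}\le144\,\kappa\Big(3+\log\frac{132^2}\kappa\Big)\le\frac1{24^2}.$$
Here we used that $\tau\log(132^2/\tau)$ increases on $(0,1]$, that $\lambda\ge1$, and that $\log(\lambda/\nu^2)\le3\lambda$.

It follows that $Skc_k\le Nm_k/12$ for every $k\le\ell$. By (6),
$$\mathbb E\,\mathfrak R_N\ge\tfrac14N\bar m\ge\tfrac1{240}\sqrt N\,\Lambda(\ell).$$
Inequality (2) removes $\kappa$ from the argument of $\Lambda$ at the cost of an absolute constant. ∎

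## B Proof of the Upper Bounds in Theorems 4.1 and 5.1

### B.1 Key Lemmas

Extend each loss to $\mathbb R^d$ by $F(x;\xi):=\min_{v\in\mathcal W}\{F(v;\xi)+\|x-v\|\}$. The extension is convex and $1$-Lipschitz, and it agrees with the original loss on $\mathcal W$. Since $\|x-v\|\ge\|\Pi x-v\|$ for $v\in\mathcal W$, we have $F(x;\xi)\ge F(\Pi x;\xi)$. In particular, $f\ge f^*$ everywhere.

For a probability measure $p$, write $F_r(p)=\int F(x;\xi_r)\,p(\mathrm dx)$, $f(p)=\int f\,\mathrm dp$ and $h_r=F_r-f$. Let $d_W(p,p')$ be the supremum of $\int g\,\mathrm d(p-p')$ over $1$-Lipschitz functions $g$. If $p$ and $p'$ are $\mathcal F_t$-measurable with $t\ge0$, Definition 2.2 gives
$$\mathbb E[h_{t+i}(p)-h_{t+i}(p')]\le\phi(i)\,\mathbb E\,d_W(p,p').\tag{7}$$

Consider random measures $p_0,\dots,p_n$ with uniformly bounded first moments, where $p_t$ is $\mathcal F_t$-measurable. For $s<0$ set $p_s=q$, a deterministic comparator used only in the analysis. For $s<t$ and $0\le t\le n$, define
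$$D(s,t)=\rho\,\mathbf 1\{s<0\}+\sum_{r=\max\{s,0\}+1}^{t}\Big[F_r(p_s)-F_r(p_{r-1})+\frac\eta2\Big].$$
We call $(p_t)$ an **$(\eta,\rho,q)$-tracker** if, for all such $s,t$,
$$d_W(p_s,p_t)^2\le2\eta D(s,t).\tag{8}$$
In particular, $D\ge0$. The use of an earlier iterate as a comparator is familiar from last-iterate analyses (Shamir and Zhang, 2013).

**Lemma B.1.** *Fix $v_0\in\mathcal W$ and $\eta>0$.*

1. *Let $v_t=\Pi(v_{t-1}-\eta g_t)$ with $g_t\in\partial F(v_{t-1};\xi_t)$. Then $p_t=\delta_{v_t}$ is an $(\eta,\frac1{2\eta},\delta_{w^*})$-tracker.*
2. *Let $\alpha=d\log N$ and $q=\mathcal N(w^*,I_d/(\alpha N))$, and let*
$$p_t(\mathrm dx)\propto\exp\Big(-\frac\alpha2\|x-v_0\|^2-\alpha\eta\sum_{r\le t}F(x;\xi_r)\Big)\mathrm dx .$$
*Then $(p_t)$ is an $(\eta,\frac1\eta,q)$-tracker. Moreover, $\mathrm{KL}(p_s\|p_t)\le\alpha\eta D(s,t)$ and $d_W(q,\delta_{w^*})\le N^{-1/2}$.*

*Proof.* For part 1, every $z\in\mathcal W$ satisfies
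$$\|v_r-z\|^2-\|v_{r-1}-z\|^2\le2\eta\big[F(z;\xi_r)-F(v_{r-1};\xi_r)+\eta/2\big].$$
Sum this over $r$, with $z=v_s$ if $s\ge0$ and $z=w^*$ if $s<0$.

For part 2 we use a standard concentration bound (see Bobkov and Ledoux, 2000). If $p\propto e^{-U}$ with $U$ being $\alpha$-strongly convex, and $g$ is $1$-Lipschitz, then
$$\log\int e^{\beta g}\,\mathrm dp\le\beta\int g\,\mathrm dp+\frac{\beta^2}{2\alpha}\qquad(\beta\in\mathbb R).$$
Applied to $p_{r-1}$, it gives
$$\begin{aligned}\mathrm{KL}(p_s\|p_r)-\mathrm{KL}(p_s\|p_{r-1})&=\alpha\eta F_r(p_s)+\log\int e^{-\alpha\eta F(\cdot;\xi_r)}\,\mathrm dp_{r-1}\\&\le\alpha\eta\big[F_r(p_s)-F_r(p_{r-1})+\eta/2\big].\end{aligned}$$
Also $\mathrm{KL}(q\|p_0)\le\frac d2\log N+\frac\alpha2=\alpha$. Summing over $r$ proves the KL bound.

Now apply the concentration bound to $p_t$. The variational formula for relative entropy gives
$$\beta\int g\,\mathrm d(p_s-p_t)\le\mathrm{KL}(p_s\|p_t)+\frac{\beta^2}{2\alpha}.$$
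Optimizing over $\beta$ yields $d_W(p_s,p_t)^2\le\frac2\alpha\mathrm{KL}(p_s\|p_t)$, and (8) follows. Finally, $d_W(q,\delta_{w^*})\le\sqrt{d/(\alpha N)}\le N^{-1/2}$. ∎

The next lemma bounds the cost of freezing a tracker on blocks of length $k$. Put
$$\bar p_b=\frac1k\sum_{s=(b-1)k}^{bk-1}p_s,\qquad b(r)=\Big\lfloor\frac{r-1}k\Big\rfloor .$$
Thus $\bar p_0=q$. For $b\ge1$, the measure $\bar p_b$ is known to the learner at time $bk$.

**Lemma B.2.** *Let $(p_t)_{t\le n}$ be an $(\eta,\rho,q)$-tracker and let $k$ be a power of two. Put $\Delta=f(q)-f^*$ and $Y=2(\rho+n\Delta)+3\eta n\Lambda(k)^2$. Then:*

- *(a) $\sum_{t=0}^n\mathbb E\,D(t-k,t)\le kY$.*
- *(b) $\sum_{r=1}^n\mathbb E[F_r(\bar p_{b(r)})-F_r(q)]\le2Y$.*
- *(c) If $k\ge2n$, then $\sum_{s=0}^{n-1}\mathbb E[f(p_s)-f^*]\le2Y$.*

*Proof.* **Step 1: the population terms.** Suppose that $\pi_1,\dots,\pi_n$ are mixtures of the measures $p_s$ with $s<n$, and that each index $s\ge0$ receives total weight $\omega_s\le1$. The negative indices receive total weight at most $n$. Hence
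$$\sum_{r=1}^n[f(\pi_r)-f(p_{r-1})]\le n\Delta-\sum_{s=0}^{n-1}(1-\omega_s)(f(p_s)-f^*)\le n\Delta.\tag{9}$$
This applies to $\pi_r=\bar p_{b(r)}$. It also applies to the sliding averages $\pi_r^k=\frac1k\sum_{i=1}^kp_{r-i}$, for which $\omega_s=\min\{k,n-s\}/k$.

**Step 2: the cost of delay bounds the movement.** For every power of two $k$, define
$$H_k=\sum_{r=1}^n\mathbb E[h_r(\pi^k_r)-h_r(p_{r-1})],\qquad Y_k=\rho+n\Delta+\frac{\eta n}2+H_k .$$
In the sum on the left below, $\rho$ occurs $k$ times. Each pair $(s,r)$ with $1\le r\le n$ and $1\le r-s\le k$ occurs once. Therefore
$$\frac1k\sum_{s=-k}^{n-1}\mathbb E\,D(s,\min\{s+k,n\})=\rho+\frac{\eta n}2+H_k+\sum_{r=1}^n\mathbb E[f(\pi_r^k)-f(p_{r-1})].\tag{10}$$
All terms on the left are nonnegative. By (9), we obtain $0\le\sum_{t=0}^n\mathbb E\,D(t-k,t)\le kY_k$. Then (8) and the Cauchy–Schwarz inequality give
$$M_k:=\sum_{t=0}^{n-1}\mathbb E\,d_W(p_{t-k},p_t)\le\sqrt{2\eta nkY_k}.\tag{11}$$

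**Step 3: the movement bounds the cost of twice the delay.** By (7),
$$H_{2k}-H_k=\frac1{2k}\sum_{i=1}^k\sum_{r=1}^n\mathbb E[h_r(p_{r-i-k})-h_r(p_{r-i})]\le\frac{\Phi(k)}{2k}M_k .$$
Terms with $r-i<0$ vanish, because both measures equal $q$. Together with (11), this gives
$$\sqrt{Y_{2k}}\le\sqrt{Y_k}+\Phi(k)\sqrt{\frac{\eta n}{8k}} .$$
We iterate from $H_1=0$. Using (1) and $(2+\sqrt2)/\sqrt8\le\sqrt{3/2}$, we get
$$\sqrt{Y_k}\le\sqrt{\rho+n\Delta}+\sqrt{3\eta n/2}\;\Lambda(k).$$
Hence $Y_k\le Y$, which proves (a).

If $k\ge2n$, the sliding averages have $\omega_s\le1/2$. Then (9) and (10) give $0\le Y_k-\frac12\sum_{s=0}^{n-1}\mathbb E[f(p_s)-f^*]$, which proves (c).

**Step 4: fixed blocks.** Comparing the two ranges of indices gives
$$\bar p_{b(r)}-\pi_r^k=\frac1k\sum_{t=kb(r)}^{r-1}(p_{t-k}-p_t).$$
In this sum $1\le r-t\le k$. By (7), (11) and (1),
$$\sum_{r=1}^n\mathbb E[h_r(\bar p_{b(r)})-h_r(p_{r-1})]\le H_k+\frac{\Phi(k)}kM_k\le H_k+\Lambda(k)\sqrt{2\eta nY}\le H_k+Y.$$
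The corresponding sum for $f$ is at most $n\Delta$, by (9). Finally, $D(-1,n)\ge0$ says that $\sum_r[F_r(p_{r-1})-F_r(q)]\le\rho+\eta n/2$. These three bounds add up to $Y_k+Y\le2Y$, which proves (b). ∎

The learner cannot play $\bar p_0=q$, so the first block needs separate treatment. We use a schedule in the spirit of Cesa-Bianchi et al. (2013), spaced so that the costs of the stages are summable.

**Lemma B.3.** *Let $k=2^J\le N$. There is a learner with at most $C\log\log N$ scheduled updates whose expected regret on the first $k$ samples is at most $C\sqrt k\,\Lambda(k)$.*

*Proof.* For a power of two $n$, run SGD on the first $n$ samples with $\eta=1/(\sqrt n\Lambda(2n))$, and let $\widehat v_n=\frac1n\sum_{s=0}^{n-1}v_s$. Lemma B.2(c) with block length $2n$, together with convexity, gives
$$\mathbb Ef(\widehat v_n)-f^*\le8\Lambda(2n)/\sqrt n .$$

Let $a_0=0$, $a_{j+1}=\lfloor3a_j/2\rfloor+1$ and $t_j=2^{\max\{J-a_j,0\}}$. Let $j_*$ be the first index with $t_{j_*}=1$. Since $a_j\ge(3/2)^{j-1}$ for $j\ge1$, we have $j_*\le C\log\log N$.

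Play any point in round $1$, at a cost of at most $1$. For $j<j_*$, play $\widehat v_{t_{j+1}}$ in the rounds $(t_{j+1},t_j]$. Note that $2t_{j+1}\le t_j\le k$. By (7) and (1), the expected regret of this stage is at most
$$\frac{8\Lambda(k)\,t_j}{\sqrt{t_{j+1}}}+\Phi(t_j)\le\frac{9\Lambda(k)\,t_j}{\sqrt{t_{j+1}}}\le9\sqrt{2k}\,\Lambda(k)\,2^{-a_j/4}.$$
These bounds sum to at most $C\sqrt k\,\Lambda(k)$, because $a_j\ge j$. ∎

### B.2 Proof of the Main Results

Choose $C_0$ so large that $S\ge32$ and Lemma B.3 uses at most $S/2-1$ updates. Both learners below use that lemma on the first $k$ samples. Meanwhile, they run a tracker from time $0$ with $n=N$ and $\eta=1/(\sqrt N\Lambda(k))$.

**Scheduled updates.** Let $k$ be the power of two in $[2N/S,4N/S)$, and use the SGD tracker. In each round $r>k$, play the mean of $\bar p_{b(r)}$. This adds at most $N/k\le S/2$ scheduled updates.

Here $\Delta=0$ and $Y=4\sqrt N\Lambda(k)$. The terms with $r\le k$ in Lemma B.2(b) are zero. By convexity, the expected regret after time $k$ is therefore at most $8\sqrt N\Lambda(k)$. Lemma B.3 and (2) complete the proof of Theorem 4.1. ∎

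**Adaptive updates.** If $\alpha=d\log N\ge S$, use the scheduled learner. Otherwise, let $k$ be the smallest power of two with $k\ge\max\{1,16\alpha N/S^2\}$. Then $k\le\max\{1,32\alpha N/S^2\}\le N$. Use the Gibbs tracker. Since $N\Delta\le\sqrt N\le1/\eta$, we have $Y\le7/\eta$.

At time $k$, draw $X_1\sim\bar p_1$. At time $(b+1)k$, draw $X_{b+1}$ given $X_b$ from a maximal coupling of $\bar p_b$ and $\bar p_{b+1}$. In each round $r>k$, play $\Pi X_{b(r)}$. The private randomness is independent of the stream. Hence, given the whole stream, $X_b$ has law $\bar p_b$, and $X_{b+1}\ne X_b$ with probability $d_{\rm TV}(\bar p_b,\bar p_{b+1})$.

By Lemma B.2(b), the expected regret after time $k$ is at most
$$2Y+N\,d_W(q,\delta_{w^*})\le15\sqrt N\Lambda(k).$$

Lemmas B.1 and B.2(a) give $\sum_{t=0}^N\mathbb E\,\mathrm{KL}(p_{t-k}\|p_t)\le\alpha\eta kY\le7\alpha k$. We now use the convexity of total variation, Pinsker's inequality and the Cauchy–Schwarz inequality. They bound the expected number of updates after time $k$ by
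$$\frac1k\sum_{t=k}^{N-1}\mathbb E\,d_{\rm TV}(p_{t-k},p_t)\le\frac1k\sqrt{\frac{7\alpha kN}2}\le2\sqrt{\frac{\alpha N}k}\le\frac S2 .$$
Including the first block and the update at time $k$, the expected total is at most $S$. Finally, $\Lambda(k)\le C\Lambda(\alpha N/S^2)$ by (2) and $\Lambda(1)\le3$. This proves Theorem 5.1. ∎

## C Proof of Theorem 3.1

Let $g_b$ be the averaged gradient of batch $b$, and put $\zeta_b=g_b-\nabla f(v_b)$.

**1. Gradient error of one batch.** Condition on the samples before batch $b$, and count time from the start of that batch. Let $X_i=\nabla F(v_b;\xi_i)-\nabla f(v_b)$ for $i\le B$. Pad this sequence with zeros to length $2^J$, where $B\le2^J<2B$.

For a dyadic interval $I=(a,a+2^j]$, put $U_I=\mathbb E[\sum_{i\in I}X_i\mid\mathcal F_a]$. Definition 2.2 gives $\|U_I\|\le\Phi(\min\{2^j,B\})$. With $U^{(j)}=\sum_{|I|=2^j}U_I$, we have
$$B\zeta_b=\Big(\sum_iX_i-U^{(0)}\Big)+\sum_{j<J}\big(U^{(j)}-U^{(j+1)}\big)+U^{(J)} .$$

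The first term is a sum of $B$ martingale differences, each of norm at most $2$. The term $U^{(j)}-U^{(j+1)}$ is the sum of $U_{I^+}-\mathbb E[U_{I^+}\mid\mathcal F_a]$ over the dyadic intervals $I=(a,a+2^{j+1}]$, where $I^+$ is the right half of $I$. It is therefore a sum of at most $B2^{-j}$ martingale differences, each of norm at most $2\Phi(2^j)$. The last term has norm at most $\Phi(B)$.

By Pinelis (1994, Theorem 3.5), a sum $M$ of $m$ martingale differences in a Hilbert space, each of norm at most $\beta$, satisfies
$$\mathbb P(\|M\|\ge z)\le2e^{-z^2/(2m\beta^2)}.$$
Its Orlicz norm $\inf\{\sigma:\mathbb E\,e^{\|M\|^2/\sigma^2}\le2\}$ is thus at most $C\beta\sqrt m$. The triangle inequality and (1) now give
$$\mathbb E\big[e^{\|\zeta_b\|^2/\sigma^2}\,\big|\,\text{earlier batches}\big]\le2,\qquad\sigma=C\Lambda(B)/\sqrt B .$$
By iterated conditioning and Markov's inequality, $\sum_{b\le n}\|\zeta_b\|^2\le\sigma^2(n+\log(1/\delta))$ with probability at least $1-\delta$.

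**2. High-probability regret bound.** The projection step satisfies
$$\langle g_b,v_{b+1}-w^*\rangle\le\frac{\|v_b-w^*\|^2-\|v_{b+1}-w^*\|^2-\|v_{b+1}-v_b\|^2}{2\eta}.$$
Smoothness and Young's inequality give
$$\langle g_b,v_b-v_{b+1}\rangle\le f(v_b)-f(v_{b+1})+\eta\|\zeta_b\|^2+\Big(\frac L2+\frac1{4\eta}\Big)\|v_{b+1}-v_b\|^2 .$$
Add these inequalities, use $L\le1/(2\eta)$, and sum over $b$. By convexity of the sample losses,
$$\frac{\mathfrak R_N}B\le\sum_{b=1}^n\langle g_b,v_b-w^*\rangle\le\frac1{2\eta}+1+\eta\sum_{b=1}^n\|\zeta_b\|^2 .$$
Substituting the bound from part 1 and the value of $\eta$ proves the theorem. ∎
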